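# PRO-DKF: A Randomised Distributed Kalman Filter with Certified Near-Optimal One-Step Fusion and Polylogarithmic Messages on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce PRO-DKF, a *P*robe-based, *R*andomised and near-*O*ptimal *D*istributed *K*alman *F*ilter. Optimal fusion of neighbouring estimates requires their cross-covariances, whose exact computation involves the whole network. We show that this obstacle disappears if a factor $1+\varepsilon$ and a failure probability $\delta$ are allowed. Consider a linear Gaussian system with invertible dynamics and $N$ nodes whose links vary independently of the data. With probability $1-\delta$, every node at every instant $k$ reports a bound on its error covariance that is within $1+\varepsilon$, in all directions, of the best unbiased fusion of its current inputs under their *true* correlations. For fixed state dimension and in-degree, each message holds $O(\varepsilon^{-3}\log^2(Nk/\varepsilon\delta))$ numbers. The filter simulates its own errors and adds a little noise to its estimates, which makes old correlations negligible. It is stable under network-observability and periodic joint connectivity, and it admits an event-triggered version. Finally, in a broad class of linear filters, a certificate that is never wrong needs $\Omega(N)$ bits per message when $\varepsilon$ is a small multiple of $1/\log N$.

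## I. Introduction

The Kalman Filter delivers both the best estimate and its exact error covariance. A Distributed Kalman Filter (DKF) usually loses both. Information reaches a node along many paths, so the node does not know how the errors of its neighbours are correlated.

On the side of optimality, the best fusion for known correlations is classical [2]. Olfati-Saber [3] derived an optimal Kalman-consensus filter and observed that it is not scalable, since it propagates a covariance for each pair of nodes. The same obstacle leads the recent work [4] to compute fixed gains offline from the full topology. Scalable filters instead protect against all possible correlations, through Covariance Intersection (CI) [5], [6] or its refinements [7]. Sebastián, Montijano and Sagüés [1] asked for more: a one-hop filter in which each node certifies, locally and online, that it minimises its current mean square error. Their ECO-DKF tests the tightness of a relaxation of an NP-hard ellipsoid problem. That test concerns a worst-case bound and does not measure the distance to the true minimum.

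A second line of work tries to recover the correlations. Reinhardt *et al.* [8] estimate them from simulated noise samples, and [9] uses samples for measurements averaged by consensus. Deterministic samples [10] and square-root decompositions [11], [12] are exact, but they grow with the number of noise terms unless some terms are bounded conservatively. Random samples have a different weakness. Once they have been used to choose the gains, they no longer represent the errors that those gains produce. This effect is known in ensemble filtering [13] and in sketching [14]. To our knowledge, no earlier filter guarantees near-optimal fusion for the true correlations, for all time and on general bounded-degree networks, with messages sublinear in $N$.

Our main contribution is such a filter (Theorem 1). It answers the question of [1] for the true error, up to a factor $1+\varepsilon$, with high probability and with polylogarithmic rather than constant memory. In particular, its fused covariance is at most $1+\varepsilon$ times *every* input covariance. The fused ellipsoid thus lies inside the slightly enlarged intersection of the input ellipsoids, whereas CI must enclose that intersection. We also prove the following.

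- The filter is stable under network-observability and periodic joint connectivity (Theorem 2).
- With nondegenerate process noise, the losses do not accumulate relative to any bounded filter designed for unknown correlations, provided $\varepsilon$ is small enough (Theorem 3).
- For small $\varepsilon$, the failure probability cannot be removed within a broad class of linear filters (Theorem 4).

Several ingredients are borrowed. Simulated errors come from [8] and exact noise coefficients from [11], [12]. Using each batch of samples only once is the sketch switching of Ben-Eliezer *et al.* [15], who also restart sketches once the past of a stream has become negligible. In a DKF the past need not become negligible. The new step is to force it to, within logarithmically many instants and at a small cost per instant.

## II. Problem formulation

The target and the sensors follow

$$x(k)=Ax(k-1)+w(k),\qquad z_i(k)=H_ix(k)+v_i(k),\qquad k\ge1. \tag{1}$$

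Here $x\in\mathbb R^n$, $A$ is invertible, $w(k)\sim\mathcal N(0,Q)$ with $Q\succeq0$, and $v_i(k)\sim\mathcal N(0,R_i)$ with $R_i\succ0$. After reduction to a sufficient statistic, $\dim z_i\le n$.

Node $i$ starts from $\tilde x_i(0)=x(0)-w(0)+v_i(0)$, where $w(0)\sim\mathcal N(0,Q_0)$, $v_i(0)\sim\mathcal N(0,R_{0,i})$ and $\tilde P_i(0):=Q_0+R_{0,i}\succ0$. A common prior corresponds to $R_{0,i}=0$. All noises are independent.

The set $\mathcal J_i(k)$ contains node $i$ and the nodes that it hears at instant $k$. We assume $|\mathcal J_i(k)|\le\Delta\le N$, and $\mathrm{col}_j$ stacks over $j\in\mathcal J_i(k)$. We write $U_i=H_i^TR_i^{-1}H_i$ and $Y_i(k)=\sum_{j\in\mathcal J_i(k)}U_j$.

Let $\hat x_j$ be the estimate of node $j$ and $e_j=\hat x_j-x$ its error. The *inputs* of node $i$ are

$$y_i(k)=\mathrm{col}_j\big(A\hat x_j(k-1),\,z_j(k)\big)=C_i(k)x(k)+\xi_i(k), \tag{2}$$

where $C_i=\mathrm{col}_j(I,H_j)$ and $\xi_i(k)=\mathrm{col}_j(Ae_j(k-1)-w(k),\,v_j(k))$. Their dimension is at most $d:=2n\Delta$.

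Nodes draw private random numbers of two kinds. *Design* numbers determine the gains, while *dither* is added to the estimates.

**Definition 1.** A schedule is *admissible* if the sets $\mathcal J_i(k)$ depend only on the gains and reported covariances up to instant $k-1$, and on an exogenous signal independent of all noises and random numbers.

All covariances below are conditional on the design numbers and the exogenous signal. They are therefore the covariances produced by the gains actually used, dither included. Let $\Sigma_i(k)=\mathrm{Cov}\,e_i(k)$ and $\Xi_i(k)=\mathrm{Cov}\,\xi_i(k)$.

**Definition 2.** The *optimal covariance* $P_i^*(k)$ is the least value of $K\Xi_iK^T$, in the semidefinite order, over all $K$ with $KC_i=I$. We set $P_i^*(0)=\tilde P_i(0)$.

It exists by the Gauss–Markov theorem. If $\Xi_i\succ0$, then

$$P_i^*(k)=\big(C_i^T\Xi_i^{-1}C_i\big)^{-1}. \tag{3}$$

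**Problem 1.** Given $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, compute estimates $\hat x_i(k)$ and matrices $\hat P_i(k)$ such that, with probability at least $1-\delta$,

$$P_i^*(k)\preceq\Sigma_i(k)\preceq\hat P_i(k)\preceq(1+\varepsilon)P_i^*(k) \tag{4}$$

for all $i$ and $k$, under these restrictions:

1. **Locality:** a node knows $A,Q,Q_0$, its own parameters, the instant $k$, and $N$ and $\Delta$ or upper bounds on them. It has no identifier, topology information or shared randomness.
2. **One-hop communication:** a node broadcasts at most once per instant.
3. **Scalability:** messages and memory are polylogarithmic in $N$ and $k$, for fixed $n$ and $\Delta$.

**Remark 1.** By (4), $\hat P_i$ is a two-sided certificate. It bounds the node's error from above, and $\hat P_i/(1+\varepsilon)$ bounds the error of any unbiased fusion from below. As in [1], [3], optimality refers to the current instant and to the inputs actually received, which here contain dither. It does not refer to the centralised filter.

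## III. PRO-DKF Algorithm

The network runs simulated copies of its error dynamics, called *probes*. One batch of probes is reserved for each instant. To keep few batches alive, each simulates only the recent past. The dither ensures that the part left out is negligible.

Set $a=(1+\varepsilon)^{1/5}$, $\eta=a-1$ and $c_t=\eta a^t$. Note that $\varepsilon/7\le\eta\le1/5$. Let $L$ be the least integer such that

$$M:=c_{L-1}\ge\frac{12dN}{\eta\delta}. \tag{5}$$

The batch for instant $r\ge1$ has size $m_r$ and is created at instant $b(r)$, where

$$m_r=\Big\lceil\frac{144}{\eta^2}\Big(n\Delta+\ln\frac{4Nr^2}{\delta}\Big)\Big\rceil,\qquad b(r)=L\max\Big\{0,\Big\lfloor\frac{r-1}{L}\Big\rfloor-1\Big\}. \tag{6}$$

Thus $r-b(r)\le2L$, and $r-1-b(r)\ge L$ whenever $b(r)>0$.

**Correction.** Given an approximation $\hat\Xi_i$ of $\Xi_i$, the node computes

$$\tilde P_i=(C_i^T\hat\Xi_i^{-1}C_i)^{-1},\qquad K_i=\tilde P_iC_i^T\hat\Xi_i^{-1},\qquad\tilde x_i=K_iy_i. \tag{7}$$

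**Dither.** At each multiple $s$ of $L$, node $i$ draws independent *reserve* vectors $g_i^1(s),\dots,g_i^{L-1}(s)\sim\mathcal N(0,\tilde P_i(s))$. Until they are used, they evolve as

$$g_i^t(k)=K_i(k)\,\mathrm{col}_j\big(Ag_j^t(k-1),\,0\big). \tag{8}$$

With $t=k\bmod L$ and a fresh $\zeta_i(k)\sim\mathcal N(0,\tilde P_i(k))$, the output is

$$\hat x_i(k)=\tilde x_i(k)+\sqrt\eta\,\zeta_i(k)+\sqrt{\eta c_{t-1}}\;g_i^t(k),\qquad\hat P_i(k)=a^4\tilde P_i(k). \tag{9}$$

The reserve term is absent when $t=0$.

Independent noise of covariance $M\tilde P_i(s)$ would mask every earlier correlation, but adding it at once would violate (4). The reserve adds the same noise in geometric instalments, and the gains adapt between them. The weight accumulated by instant $k$ is

$$\omega(s,k)=\begin{cases}c_{\min(k-s,\,L-1)}&\text{if $L$ divides $s$,}\\ \eta&\text{otherwise.}\end{cases}$$

**Probes.** Each occurrence of $\Omega$ below denotes a fresh standard Gaussian matrix with $m_r$ columns. These matrices are the design numbers. At instant $b=b(r)$, node $i$ sets
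$$Z_i^r(b)=\sqrt{\omega(b,r-1)}\,\tilde P_i(b)^{1/2}\Omega,$$
and adds $R_{0,i}^{1/2}\Omega$ if $b=0$. For $b<k\le r$ it draws $V_i^r(k)=R_i^{1/2}\Omega$. For $b<k<r$ it updates

$$Z_i^r(k)=K_i(k)\,\mathrm{col}_j\big(AZ_j^r(k-1),V_j^r(k)\big)+\sqrt{\omega(k,r-1)}\,\tilde P_i(k)^{1/2}\Omega. \tag{10}$$

The process noise is common to all nodes, so its coefficients are tracked exactly. For each multiple $b$ of $L$, start from $\Gamma_i^0(0)=-Q_0^{1/2}$, or from an empty matrix $\Gamma_i^b(b)$ if $b>0$. For $b<k<b+2L$, update

$$\Gamma_i^b(k)=K_i(k)\,\mathrm{col}_j\big([A\Gamma_j^b(k-1),\,-Q^{1/2}],\,0\big). \tag{11}$$

At instant $k$, node $i$ forms

$$\mathcal Z_i=\mathrm{col}_j\big(AZ_j^k(k-1),V_j^k(k)\big),\qquad\mathcal G_i=\mathrm{col}_j\big([A\Gamma_j^{b(k)}(k-1),-Q^{1/2}],0\big),$$

$$\hat\Xi_i(k)=\mathcal G_i\mathcal G_i^T+\mathcal Z_i\mathcal Z_i^T/m_k. \tag{12}$$

**Algorithm 1: PRO-DKF in node $i$** (at $k=0$, only steps 5 and 6 are run)

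1. *Measurement:* obtain $z_i(k)$ and draw $V_i^r(k)$ for the live batches.
2. *Broadcasting:* if scheduled, send $A\hat x_i(k-1)$, $z_i$, $H_i$, $R_i$ and the live $g_i^t,Z_i^r,V_i^r,\Gamma_i^b$. Receive the neighbours' messages.
3. *Aggregation:* compute (12) and discard batch $k$.
4. *Correction:* compute (7).
5. *Propagation:* apply (8), (10) and (11). If $L$ divides $k$, create the new reserve, batches and coefficients.
6. *Output:* compute (9). Keep only $\hat x_i,\hat P_i$ and the still unused $g_i^t,Z_i^r,\Gamma_i^b$.

No optimisation problem is solved.

## IV. Certifiable Covariance Tracking

Let $f_i=\tilde x_i-x$ be the error before dither, with covariance $F_i$. Symbols without a node index are stacked over the network. In particular, $F=\mathrm{Cov}f$. Put $D(k)=\text{block-diag}(\tilde P_i(k))$.

Let $T(k)$ be the matrix of the network-wide map (8), and $\Phi(k,s)=T(k)\cdots T(s+1)$, with $\Phi(s,s)=I$. Since $K_iC_i=I$,

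$$f(k)=T(k)e(k-1)+\nu(k),\qquad\nu_i(k)=K_i(k)\,\mathrm{col}_j(-w(k),v_j(k)). \tag{13}$$

The first lemma shows that the instalments act as a single earlier injection.

**Lemma 1.** *If $L$ divides $b$ and $k\ge b$, then*

$$e(k)=\Phi(k,b)f(b)+\sum_{s=b+1}^k\Phi(k,s)\nu(s)+\sum_{s=b}^k\Phi(k,s)u(s,k), \tag{14}$$

*where $f(b)$, the $\nu(s)$ and the $u(s,k)$ are conditionally independent centred Gaussian vectors, and $\mathrm{Cov}\,u(s,k)=\omega(s,k)D(s)$.*

*Proof.* A reserve vector created at $s$ and added at $s+t$ equals $\Phi(s+t,s)g^t(s)$. Its contribution to $e(k)$ is therefore $\sqrt{\eta c_{t-1}}\,\Phi(k,s)g^t(s)$. Define

$$u(s,k)=\sqrt\eta\,\zeta(s)+\sum_{t=1}^{\min(k-s,L-1)}\sqrt{\eta c_{t-1}}\,g^t(s),$$

with the sum present only if $L$ divides $s$. Its covariance follows from $c_0=\eta$ and $c_t=c_{t-1}+\eta c_{t-1}$. Every reserve created before $b$ is exhausted by instant $b-1$. Iterating (13) and (9) thus gives (14), with terms that depend on disjoint sets of noises. ∎

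Apply (14) to $e(k-1)$ with $b=b(k)$, and split

$$\Xi_i(k)=O_i(k)+W_i(k),\qquad W_i=W_i^c+W_i^p.$$

If $b>0$, $O_i$ is the contribution of the old error $f(b)$. If $b=0$, we set $O_i=0$ and expand $f(0)$ into $w(0)$ and the $v_j(0)$. The common part $W_i^c$ collects the remaining $w$ terms. The private part $W_i^p$ collects the remaining $v$ and $u$ terms.

Let $\mathcal F_k$ be generated by the exogenous signal and the design numbers of batches $1,\dots,k$.

**Lemma 2.** *The algorithm is almost surely well defined, and $K_i(k)$, $\tilde P_i(k)$ and $F(k)$ are $\mathcal F_k$-measurable. Moreover, $\mathcal G_i\mathcal G_i^T=W_i^c$. Given $\mathcal F_{k-1}$, the columns of $\mathcal Z_i$ are independent $\mathcal N(0,W_i^p)$ vectors, with $W_i^p\succ0$. The event*

$$(1-\eta/6)^2\,W_i(k)\preceq\hat\Xi_i(k)\preceq(1+\eta/6)^2\,W_i(k) \tag{15}$$

*fails with probability at most $\delta/(2Nk^2)$. If $m_k$ is replaced by $m_1$, the bound is $\delta/(2N)$.*

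*Proof.* We use induction on $k$. The sets $\mathcal J_i(k)$ and all earlier gains are $\mathcal F_{k-1}$-measurable. Hence they are independent of the design numbers of batch $k$.

Each column of (10) passes independent inputs through the same linear maps as (14). These inputs have the laws of the $v_j(s)$ and of the $u(s,k-1)$, which gives the law of $\mathcal Z_i$. Likewise, (11) lists the coefficients of the normalised process noises, so $\mathcal G_i\mathcal G_i^T=W_i^c$.

The terms $u(k-1,k-1)$ and $v_j(k)$ make $W_i^p\succ0$, because $A$ is invertible. Since $m_k\ge d$, almost surely $\hat\Xi_i\succ0$ and $\tilde P_i\succ0$. All quantities in the statement are $\mathcal F_k$-measurable, which closes the induction.

The singular values of a $p\times m$ standard Gaussian matrix, $p\le m$, lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [16, Theorem II.13]. Apply this to $(W_i^p)^{-1/2}\mathcal Z_i$ with $t^2=2\ln(4Nk^2/\delta)$. By (6),
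$$(\sqrt d+t)^2\le2(d+t^2)\le m_k\eta^2/36.$$
Adding $W_i^c$ gives (15). For size $m_1$, take $t^2=2\ln(4N/\delta)$. ∎

Next we bound the part that the probes do not see. Set $\sigma(0)=0$ and, for positive multiples $b$ of $L$,

$$\sigma(b)=\frac1M\sum_{j}\lambda_{\max}\big(\tilde P_j(b)^{-1}F_j(b)\big),$$

where the sum runs over all nodes.

**Lemma 3.** *For such $b$, $F(b)\preceq M\sigma(b)D(b)$. For all $i$ and $k\ge1$, $O_i(k)\preceq\sigma(b(k))\,W_i(k)$.*

*Proof.* Let $\lambda_j$ be the eigenvalues in the definition of $\sigma(b)$. For any stacked vector $p$, the triangle and Cauchy–Schwarz inequalities give

$$p^TF(b)p\le\Big(\sum_j\sqrt{\lambda_j\,p_j^T\tilde P_j(b)p_j}\Big)^2\le\Big(\sum_j\lambda_j\Big)\,p^TD(b)p.$$

This is the first claim. The second is trivial if $b(k)=0$. If $b=b(k)>0$, then $k-1-b\ge L$, so $\mathrm{Cov}\,u(b,k-1)=MD(b)$. By (14), $f(b)$ and $u(b,k-1)$ enter $\xi_i(k)$ through the same matrix $X$. Therefore
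$$O_i=XF(b)X^T\preceq\sigma(b)\,X\,MD(b)\,X^T\preceq\sigma(b)W_i.\qquad∎$$

Lemma 3 holds whatever the gains are. This is why the main result needs no observability, connectivity or stability assumption.

**Theorem 1.** *Consider the model of Section II with any admissible schedule, and let $\Lambda=\ln(2nN/\varepsilon\delta)$.*

*(a) With probability at least $1-\delta$, Algorithm 1 satisfies (4) at all nodes and all instants simultaneously. The message and the stored state at instant $k\ge1$ consist of*

$$O\big(\varepsilon^{-3}\,n\Lambda\,(n\Delta+\Lambda+\ln k)\big)$$

*real numbers, with an absolute constant.*

*(b) If every batch has size $m_1$, the term $\ln k$ disappears. For each fixed $k$, (4) then holds at all nodes with probability at least $1-\delta$.*

*Proof.* At $k=0$ we have $\Sigma_i=a\tilde P_i=aP_i^*$, so (4) holds.

*One instant.* Let $k\ge1$. Suppose that $\sigma(b(k))\le\eta$ and

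$$a^{-1}W_i\preceq\hat\Xi_i\preceq aW_i, \tag{16}$$

which is implied by (15). Lemma 3 gives $W_i\preceq\Xi_i\preceq aW_i$, and hence $a^{-2}\Xi_i\preceq\hat\Xi_i\preceq a\,\Xi_i$. Using (3) and (7),

$$F_i=K_i\Xi_iK_i^T\preceq a^2K_i\hat\Xi_iK_i^T=a^2\tilde P_i,\qquad\tilde P_i\preceq aP_i^*. \tag{17}$$

Let $t=k\bmod L$ and $s=k-t$. If $t\ge1$, the reserve term in (9) has joint covariance $\eta c_{t-1}\Phi(k,s)D(s)\Phi(k,s)^T$. By (13) and (14), $f(k)$ already contains the independent summand $\Phi(k,s)u(s,k-1)$, and $\omega(s,k-1)=c_{t-1}$. The reserve term therefore has covariance at most $\eta F(k)$. For every $t$, it follows that

$$P_i^*\preceq F_i\preceq\Sigma_i\preceq aF_i+\eta\tilde P_i\preceq(a^3+\eta)\tilde P_i\preceq a^4\tilde P_i=\hat P_i\preceq a^5P_i^*.$$

This is (4).

*Part (a).* By Lemma 2, all the events (15) hold together except with probability $\sum_k\delta/(2k^2)<\delta$. Assume that they do, and use induction on $k$. If $b(k)>0$, then (17) at the earlier instant $b(k)$ gives $\sigma(b(k))\le Na^2/M\le\eta$. So the previous step applies at every instant.

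*Part (b).* Let $G=(W_j^p)^{-1/2}\mathcal Z_j$, which has $p\le d$ rows, and put
$$\chi_j(k)=1+\mathrm{Tr}\big((GG^T/m_1)^{-1}\big).$$
Then $W_j\preceq\chi_j\hat\Xi_j$. The mean of the inverse Wishart distribution gives

$$\mathrm E[\chi_j(k)\mid\mathcal F_{k-1}]=1+\frac{p\,m_1}{m_1-p-1}\le3d.$$

By Lemma 3, $F_j(k)\preceq(1+\sigma(b(k)))\,\chi_j(k)\,\tilde P_j(k)$, where $\sigma(b(k))$ is $\mathcal F_{k-1}$-measurable. For each positive multiple $s$ of $L$, (5) then yields

$$\mathrm E\,\sigma(s)\le\frac{3dN}{M}\big(1+\mathrm E\,\sigma(b(s))\big)\le\frac{\eta\delta}{4}\big(1+\mathrm E\,\sigma(b(s))\big).$$

By induction, $\mathrm E\,\sigma(s)\le\eta\delta/2$. Markov's inequality shows that $\sigma(b(k))>\eta$ has probability at most $\delta/2$. The events (15) at instant $k$ fail with total probability at most $\delta/2$. Outside these two events, the one-instant step applies.

*Size.* We have $L=O(\Lambda/\varepsilon)$. At instant $k$ there are at most $2L$ live batches, each with at most $2n\,m_{k+2L}$ entries per node. The two coefficient matrices and the reserve add $O(n^2L)$ entries. Substituting (6) gives the bound. ∎

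The probes do not rely on infinite precision.

**Proposition 1.** *Let $\tau=\eta^{3/2}/(12nL\sqrt N)$. Suppose that node $i$ rounds each new column of $Z_i^r(k)$ and $\Gamma_i^b(k)$, coordinate by coordinate, to the lattice $\tau J\mathbb Z^n$. Here $J$ is a function of $\tilde P_i(k)$ with $\tilde P_i(k)/4\preceq JJ^T\preceq\tilde P_i(k)$. Suppose that it rounds $V_i^r(k)$ in the same way in the basis $R_i^{1/2}$. Then Theorem 1(a) still holds. As long as (15) has held for the unrounded probes, each lattice coordinate takes $O(\Lambda)$ bits on average.*

*Proof.* Compare with the unrounded recursion driven by the same gains, to which Lemma 2 applies. Let $X$ map the normalised inputs $u(s,k-1)$ and $v_j(s)$ of the current window to $\xi_i(k)$. Then $XX^T\preceq W_i$, and $X$ has at most $4LnN$ columns.

Rounding errors enter at the same places as these inputs, and $\omega\ge\eta$. Each column of $\mathcal Z_i$ or $\mathcal G_i$ therefore changes by some $Xp$ with $\|p\|^2\le LnN\tau^2/\eta$. Since $\mathcal G_i$ has at most $3nL$ columns, the change $E$ in $[\mathcal G_i,\mathcal Z_i/\sqrt{m_k}]$ satisfies

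$$EE^T\preceq(4n^2L^2N\tau^2/\eta)\,W_i=(\eta/6)^2W_i.$$

So (15) holds with $\eta/3$ in place of $\eta/6$, which still implies (16).

Given $\mathcal F_k$, an unrounded stored column has second moment at most $(M/\eta)\Sigma_i(k)\preceq(8M/\eta)JJ^T$. By the argument above, its accumulated rounding error has second moment at most $\Sigma_i(k)$. All lattice coordinates thus have mean square $O(M/\eta\tau^2)$, whose logarithm is $O(\Lambda)$. ∎

## V. Stability and Optimality

In this section and the next we work on the event of Theorem 1(a) on which all of (15) hold. Write $\bar P_j(k)=A\hat P_j(k-1)A^T+Q$.

**Lemma 4.** *For every $j\in\mathcal J_i(k)$,*

$$\hat P_i(k)\preceq(1+\varepsilon)\big(\bar P_j(k)^{-1}+Y_i(k)\big)^{-1}. \tag{18}$$

*Proof.* Correct the prediction of node $j$ with the received measurements, using the Kalman gain for the prior covariance $\bar P_j$. This estimate has the form $Ky_i$ with $KC_i=I$. Since $\Sigma_j(k-1)\preceq\hat P_j(k-1)$, its covariance is at most $(\bar P_j^{-1}+Y_i)^{-1}$. Hence so is $P_i^*$, and (4) gives the claim. ∎

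CI must divide a total weight of one among its inputs. In (18), every neighbour receives almost full weight at once.

The system is *network-observable* if $(A,\mathrm{col}(H_1,\dots,H_N))$ is observable. The schedule has *Periodic Joint Connectivity* (PJC) if, for some $t_0$, any $t_0$ consecutive graphs have a strongly connected union.

**Theorem 2.** *Under network-observability and PJC, there is $\bar p$ such that $\hat P_i(k)\preceq\bar pI$ for all $i,k$. Moreover, the transition matrix $\Phi(k,0)$ of the noiseless error dynamics tends to zero exponentially.*

*Proof.* The first part follows the argument of [17]. With $\gamma=1+\varepsilon$, Lemma 4 gives

$$\hat P_i(k)^{-1}\succeq\gamma^{-1}\big(\bar P_j(k)^{-1}+U_i\big),\qquad j\in\mathcal J_i(k). \tag{19}$$

Suppose $\hat P_j(k-1)^{-1}\succeq X\succeq0$, and put $X'=A^{-T}XA^{-1}$. Then $X'^{1/2}\bar P_jX'^{1/2}\preceq(1+\|Q\|\|X'\|)I$, so

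$$\bar P_j(k)^{-1}\succeq X'/(1+\|Q\|\|X'\|). \tag{20}$$

Start from $X=0$ and apply (19) and (20) $n$ times at node $j$. This gives
$$\hat P_j(k+n)^{-1}\succeq c\,\mathcal O_j,\qquad\mathcal O_j=\sum_{r=0}^{n-1}(A^{-r})^TU_jA^{-r},$$
with $c>0$ independent of $k$.

By PJC, a time-respecting path of exactly $h=(N-1)t_0$ steps, with waiting allowed, leads from $j$ to any $i$. Applying (19) and (20) along it gives
$$\hat P_i(k+n+h)^{-1}\succeq c'(A^{-h})^T\mathcal O_jA^{-h},$$
with $c'>0$ independent of $i,j,k$. Now average over $j$. Network-observability gives $\sum_j\mathcal O_j\succ0$, which bounds $\hat P_i$ from instant $n+h$ on. Inequality (19) with $j=i$ bounds the earlier instants.

For the second part, let $L$ divide $s$. Lemmas 1 and 3, with $\sigma(s+L)\le\eta$, give
$$M\,\Phi(s+L,s)D(s)\Phi(s+L,s)^T\preceq F(s+L)\preceq M\eta\,D(s+L).$$
For $k\ge s$ we also have $\eta\,\Phi(k,s)D(s)\Phi(k,s)^T\preceq\mathrm{Cov}\,e(k)\preceq N\bar pI$. Combining these,
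$$\Phi(k,0)D(0)\Phi(k,0)^T\preceq\eta^{\lfloor k/L\rfloor-1}N\bar p\,I.\qquad∎$$

We turn to optimality. The benchmark $P_i^*$ also covers nonlinear rules that read the node's entire memory and inbox. The proof is the classical one for Gaussian location models.

**Proposition 2.** *Let $\psi(y_i,g)$ be a measurable estimate, where $g$ collects the stored and received reserve vectors. It may also depend on all design numbers and on the whole schedule. If $\psi(y+C_ic,g)=\psi(y,g)+c$ for all $y,g,c$, and its mean square error is finite, then its error has second moment at least $P_i^*(k)$.*

*Proof.* Let $K^*$ attain (3). The error equals $K^*\xi_i+\psi(\xi_i-C_iK^*\xi_i,\,g)$. The centred Gaussian vector $K^*\xi_i$ is uncorrelated with $\xi_i-C_iK^*\xi_i$, and the unused reserve is independent of $\xi_i$. The two summands are therefore independent, and the first has covariance $P_i^*$. ∎

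Next we compare whole trajectories with filters designed for unknown correlations.

**Definition 3.** A *conservative filter* consists of gains with $K_i'(k)C_i(k)=I$ and bounds $B_i(k)$ with $B_i(0)\succeq\tilde P_i(0)$. It must satisfy $\mathrm{Cov}(K_i'\xi_i(k))\preceq B_i(k)$ whenever the previous errors satisfy $\mathrm{Cov}\,e_j(k-1)\preceq B_j(k-1)$ for all $j$, whatever their cross-covariances.

This class contains ECO-DKF, CI with weights chosen by a planner who knows the future, and the best conservative linear fusion regardless of computational cost.

**Theorem 3.** *Let $Q\succ0$. Consider a conservative filter on the same schedule with $B_i(k)\preceq\kappa\,(Q^{-1}+Y_i(k))^{-1}$ for all $i$ and $k\ge1$, where $1\le\kappa\le1/(2\varepsilon)$. Then*

$$\hat P_i(k)\preceq(1+2\varepsilon\kappa)\,B_i(k)\qquad\text{for all }i,k.$$

*Proof.* Let $\rho=(1+\varepsilon)/(1+\varepsilon-\varepsilon\kappa)$, so that $1+\varepsilon\le\rho\le1+2\varepsilon\kappa$. We prove $\hat P_i\preceq\rho B_i$ by induction. It holds at $k=0$.

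Apply $K_i'$ to the inputs of PRO-DKF. The resulting covariance is $X+X_0$, where $X$ comes from $e(k-1)$ and $X_0$ from $w(k)$ and the $v_j(k)$. The errors $e(k-1)/\sqrt\rho$ satisfy the premise of Definition 3, so $X/\rho+X_0\preceq B_i$.

The matrix $X_0$ is the covariance of an unbiased correction of a prior with covariance $Q$. Hence $X_0\succeq(Q^{-1}+Y_i)^{-1}\succeq B_i/\kappa$. By (4),

$$\hat P_i\preceq(1+\varepsilon)\big(\rho B_i-(\rho-1)X_0\big)\preceq(1+\varepsilon)\Big(\rho-\frac{\rho-1}{\kappa}\Big)B_i=\rho B_i.\qquad∎$$

## VI. Event-triggered scheme

### A. Description of the scheme

Theorem 1 already covers every trigger computed from past gains and certificates. We give one such trigger, in the spirit of [18], [19], for which stability needs no assumption on how often nodes broadcast.

Let the physical graph be fixed, with in-degree less than $\Delta$, and choose $\theta\ge1$. Node $j$ keeps a matrix $\Pi_j$ that bounds the uncertainty of its listeners. At $k=1$, it broadcasts and sets $\Pi_j(1)=\bar P_j(1)$. Afterwards it computes
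$$\bar\Pi_j(k)=(1+\varepsilon)A\Pi_j(k-1)A^T+Q$$
and stays silent if and only if

$$\bar\Pi_j(k)\preceq\theta\,\bar P_j(k). \tag{21}$$

It sets $\Pi_j(k)=\bar\Pi_j(k)$ if it is silent and $\Pi_j(k)=\bar P_j(k)$ otherwise. Listeners store nothing about silent neighbours.

### B. Theoretical analysis

**Proposition 3.** *Under rule (21), Theorem 1 holds. Every physical listener $i$ of $j$ satisfies*

$$\hat P_i(k)\preceq\theta(1+\varepsilon)\big(\bar P_j(k)^{-1}+U_i\big)^{-1}, \tag{22}$$

*whether or not $j$ broadcasts. If the physical graph is strongly connected and the system is network-observable, the conclusions of Theorem 2 hold.*

*Proof.* The rule uses only earlier certificates, so the schedule is admissible. We show by induction that
$$\hat P_i(k)\preceq(1+\varepsilon)(\Pi_j(k)^{-1}+U_i)^{-1}.$$
If $j$ broadcasts, this follows from (18). If $j$ is silent, the induction hypothesis gives $\bar P_i(k)\preceq\bar\Pi_j(k)=\Pi_j(k)$, and we apply (18) to node $i$'s own prediction.

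In both cases $\Pi_j\preceq\theta\bar P_j$, which gives (22). Thus (19) holds on every physical edge with $\gamma=\theta(1+\varepsilon)$, and the proof of Theorem 2 applies. ∎

## VII. Illustrative results and limits

Both examples use a static scalar target with independent initial errors: $A=1$, $Q=Q_0=0$, $H_i=0$ and $R_i=1$. They are built from binary trees with $\ell=2^h$ leaves. A node at height $t$ hears its two children at instant $t$ and hears nobody otherwise, so $\Delta=3$. Inner nodes have initial variance 200.

### A. Worst-case certificates and true optimality

Take one tree, so that $N=2\ell-1$, and give the leaves distinct variances in $[1,2]$. In dimension one, the fusion of ECO-DKF copies its best input and its certificate is always positive. The root ends with true variance at least 1.

In PRO-DKF, the two children of any node have independent errors. Comparing with their average in (4) gives $\hat P_{\rm root}\le2(1+\varepsilon)^{h+1}/\ell$ with probability at least $1-\delta$. For $\varepsilon=1/(h+1)$ this is below $11/N$. No node needs to be told that the network is a tree.

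### B. Infallible certificates are not scalable

In [1], a certifiable algorithm must either give a valid certificate or declare failure. Our certificate may be wrong with probability $\delta$. We show that this concession is necessary for the following class.

**Definition 4.** A *$q$-bit filter* operates as follows.

- Each node broadcasts its prediction, its measurement, a label of $q$ bits, and any number of auxiliary variables. These variables are linear combinations of private centred Gaussian noise and of earlier auxiliary variables that it holds or hears.
- Its estimate is $Ky_i$ with $KC_i=I$, or $\tilde x_i(0)$ at $k=0$, plus a linear combination of auxiliary variables.
- Its coefficients, its label and its report ($\hat P_i$ or "failure") depend only on its identity, the instant, the labels and identities it has heard, and a random seed, which may be shared.

The filter is *infallible* if, for every seed and schedule, (4) holds at all nodes for as long as no node has declared failure.

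**Theorem 4.** *Let $N=18\cdot2^h$ with $h\ge1$, and let $\varepsilon\le1/(200(h+1))$. There is a scalar system with the following property. If an infallible $q$-bit filter, on each fixed schedule with $\Delta=3$, completes instant $h+1$ without failure with probability at least $1/2$, then*

$$q\ge N/180-1.$$

*Proof.* We adapt the fooling-set argument for the equality function [20]. Take $16\ell$ sources of variance 1, indexed by $\{1,\dots,\ell\}\times\{1,\dots,16\}$. The other $2\ell$ nodes have variance 200.

A word $\alpha\in\{1,\dots,16\}^\ell$ selects the leaves $(p,\alpha_p)$. The schedule $(\alpha,\beta)$ consists of two trees with fixed, disjoint sets of inner nodes, whose leaves are selected by $\alpha$ and $\beta$. A final node hears both roots at instant $h+1$. Suppose that no node declares failure.

*Equal words.* If $\alpha=\beta$, the final estimate depends on initial estimates whose inverse variances sum to at most $1.01\ell$. By the Gauss–Markov theorem and (4), its report exceeds $0.99/\ell$.

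*Distant words.* Let $\alpha$ and $\beta$ agree in at most $\ell/4$ positions. As in Section VII-A, each root has variance at most $(1+\varepsilon)^{h+1}/\ell\le1.0051/\ell$.

Let $\mu$ be the error of the best unbiased combination of the initial estimates in one tree. Its variance is $1/\iota$, with $\ell\le\iota\le1.005\ell$. The error of the root is $\mu$ plus an uncorrelated remainder. The remainder has variance at most $(1.0051-1/1.005)/\ell<0.11^2/\ell$.

The errors $\mu$ of the two trees have covariance at most $(\ell/4)/\iota^2\le1/(4\ell)$, so their average has variance at most $5/(8\ell)$. The average of the two roots therefore has variance at most $(\sqrt{5/8}+0.11)^2/\ell<0.83/\ell$. By (4), the final report is below $0.9/\ell$.

*Counting.* By Hoeffding's inequality, a fraction at most $e^{-2\ell(3/16)^2}\le2^{-\ell/10}$ of all words agree with a given word in more than $\ell/4$ positions. Greedy selection gives at least $2^{\ell/10}$ pairwise distant words. Fix a seed for which at least half of them cause no failure on $(\alpha,\alpha)$.

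If $q<\ell/10-1$, two of these words, $\alpha\ne\beta$, produce the same label at the first root. On $(\alpha,\beta)$, the first tree hears the same labels as on $(\alpha,\alpha)$. The second tree and the final node hear the same labels as on $(\beta,\beta)$. Thus nobody declares failure and the final report exceeds $0.99/\ell$, which contradicts the bound for distant words. Hence $q\ge\ell/10-1=N/180-1$. ∎

PRO-DKF has the structure of Definition 4, with the probes as labels and the reserve as auxiliary variables. On these instances, take $\varepsilon=1/(200(h+1))$ and $\delta=1/N$, and let $J$ be a power of two in Proposition 1. Outside the failure event, its labels then take $O(\log^6N)$ bits on average, against $\Omega(N)$ for any infallible filter.

## VIII. Conclusions

On bounded-degree networks, unknown correlations do not force worst-case fusion. With polylogarithmic messages, private randomness and one broadcast per instant, each node can fuse its inputs within $1+\varepsilon$ of a node that knows all the correlations. It can also certify this with high probability.

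The result concerns scaling, and the constants in (5) and (6) are too large for a direct implementation. It remains open whether the factors $\Delta$ and $\varepsilon^{-3}$ can be reduced, and whether (4) can be maintained for all time without dither.
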